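\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Almost Global Gradient Climbing in Incompressible Currents
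with Application to Bio-Inspired 3D Source Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study a seeker that is carried by an unknown smooth incompressible current and climbs the gradient of a diffusing, decaying signal advected by the same current. No unimodality is assumed. For logarithmic sensing in $\RR^3$, we find the exact gain above which almost every trajectory reaches the source, for all steady currents obeying a given speed bound and all smooth compactly supported sources. A uniform headwind is the worst case, both for the gain and for the arrival rate. On the torus, we characterize the concentration dependent gains that succeed in all time varying currents, however strong, and bound their capture rate independently of the current. Finally, we give a roll and yaw law for a rigid body that measures only the signal and its time derivative. Recursive averaging of the phase volume shows that, with any of these successful gains, the body reaches the source from almost every initial pose at each fixed frequency above a plume dependent bound.
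\end{abstract}

\section{Introduction}
Chemotaxis has been studied since the 1880s, when Pfeffer saw the spermatozoids of ferns gather at a source of malic acid. In the description later made standard by Keller and Segel \cite{keller1971}, a cell drifts up the gradient of the concentration $c$ with a gain that depends on $c$, typically in inverse proportion. For marine sperm, the mechanism was traced to the steering of circular and helical paths \cite{friedrich2007}, and it was subsequently recognized as a form of extremum seeking \cite{abdelgalil2021}.

In parallel, control theorists designed vehicles that climb gradients with one sensor and no position measurement \cite{cochran2009,durr2013,scheinker2014,suttner2023}. Abdelgalil and Taha \cite{abdelgalil2022} introduced recursive averaging over two fast time scales, and used it to prove practical stability of a sperm-inspired 3D seeker with roll and yaw inputs. As is usual in this literature, their medium is at rest and their field has a single critical point, so that the signal is a Lyapunov function for the averaged motion. Planar designs for fields with local extrema or with time dependence appear in \cite{suttner2023nonlocal,matveev2015}.

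The sea, however, is not at rest. A current displaces the seeker and also stretches the signal into filaments, after which the signal need not increase along the seeker's path. Lange and Friedrich \cite{lange2019} analyzed sperm chemotaxis in shear by simulation and a reduced model. Gong, He and Kiselev \cite{gong2021}, whose setting is the closest to ours, identified the large shear limit of the hitting time of a Brownian chemotactic agent with a saturated response. For the agent without noise, they noted that arrival is not guaranteed and computed the success rate numerically. Other approaches replace gradient climbing by inference \cite{vergassola2007,carbone2026}. Burago, Ivanov and Novikov \cite{burago2018} proved that a slow swimmer can reach any point of a bounded incompressible flow with small mean drift, but their paths are chosen with knowledge of the flow. We know of no earlier criterion that decides when deterministic gradient climbing finds the source in a general unknown current.

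A separate line of work began with Rantzer's dual of Lyapunov's theorem \cite{rantzer2001}, in which a \textit{density function} certifies the convergence of almost all trajectories; see \cite{tripathi2026} for recent time varying constructions. The difficulty is to find the density. Our starting point is that an advected signal supplies one. The transport equation ties $\Delta c$, which governs the contraction of volume under gradient climbing, to the component of the current that opposes the climb. For this reason a function of $c$ alone can be a density for all currents at once. Weights depending on $c$ have been used for a different purpose in the existence theory of chemotaxis equations \cite{winkler2011}.

In this manuscript, we develop this observation for smooth incompressible currents and a signal with diffusivity $\kappa>0$ and decay rate $\lambda>0$. Our main result, Theorem~\ref{thm:log}, concerns the drift $\chi\nabla\log c$ in $\RR^3$. Almost every trajectory reaches the source, for every steady current of speed at most $U$ and every compactly supported source, if and only if
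\begin{align}\label{eq:threshold}
\chi>\frac{U^2+U\sqrt{U^2+4\kappa\lambda}}{2\lambda}.
\end{align}
This is the gain needed to climb against a uniform headwind, so no arrangement of vortices, jets and sources demands more. For a general drift $\varphi(c)\nabla c$ on the torus, we prove that success in all time varying currents, with no bound on their speed, is equivalent to $\kappa\varphi'\geq\varphi^2$ (Theorem~\ref{thm:unsteady}). In contrast, a fixed anisotropic gain matrix, such as the averaged gain in \cite{abdelgalil2022}, can be trapped by an arbitrarily slow current (Theorem~\ref{thm:general}). As an application, we show that detuning the yaw rate in \cite{abdelgalil2022} makes the gain isotropic. With exact differentiation of the measured signal, the resulting rigid body inherits arrival from almost every initial condition at a finite frequency, which depends on the plume (Theorem~\ref{thm:body}).

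\section{Gradient Climbing in Steady Currents}\label{sec:steady}
Let $\XX$ be $\RR^3$ or the torus $\TT^3=\RR^3/\mathbb{Z}^3$, and fix $\kappa,\lambda>0$. Consider the signal and the seeker given by:
\begin{gather}
\partial_t c+\bW\cdot\nabla c=\kappa\Delta c-\lambda c+S,\label{eq:pde}\\
\dot{\bp}=\bff(\bp,t):=\bW+\varphi(c)\nabla c,\label{eq:avg}
\end{gather}
where $\bW$ is the current and $S$ is the emission rate. The \textit{gain} $\varphi$ is a smooth positive function on an interval $(0,K)$, $K\leq\infty$. We call a solution $(\bW,S,c)$ of (\ref{eq:pde}) a \textit{plume} if it satisfies the following assumption, and a \textit{steady} plume if in addition it does not depend on $t$.

\begin{asmp}\label{asmp:plume}
The fields $\bW,S,c$ are such that:
\begin{itemize}
\item[A1] they are smooth on $\XX\times\RR$ and bounded together with each of their derivatives, and $\sup c<K$;
\item[A2] $\nabla\cdot\bW=0$;
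\item[A3] $S\geq0$, and $\int_\XX S(\bp,t)\,d\bp\geq m$ for some $m>0$ and all $t$;
\item[A4] if $\XX=\RR^3$, the plume is steady and $S$ has compact support.
\end{itemize}
\end{asmp}

The \textit{source} is the set where $S>0$. It may have any shape and any number of components. For a trajectory starting at time $0$, let
\begin{align*}
T&=\inf\{t\geq0~|~S(\bp(t),t)>0\}
\end{align*}
be the arrival time, and let $\Theta_t$ be the time spent in the source during $[0,t]$. We say that the seeker \textit{succeeds} in a plume if $T<\infty$ for almost every initial condition.

\begin{rem}
A null set must be excluded, since two equal, disjoint, radially symmetric sources in still water produce an equilibrium midway between them. Moreover, the drift $\varphi(c)\nabla c$ vanishes at the critical points of $c$. Thus even a large gain need not overcome the current pointwise, and $c$ is in general not a Lyapunov function.
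\end{rem}

\begin{rem}\label{rem:elliptic}
We use some standard facts \cite{gilbarg2001}. The maximum principle gives $c>0$. Let $\XX=\RR^3$ and $|\bW|\leq U$, and let $\gamma$ be the positive root of:
\begin{align}\label{eq:gamma}
\kappa\gamma^2+U\gamma=\lambda.
\end{align}
Then $e^{-\gamma|\bp|}$ is a supersolution of $\mathcal{L}=-\kappa\Delta+\bW\cdot\nabla+\lambda$ away from the origin, and hence $c\leq Ce^{-\gamma|\bp|}$. Interior estimates and Harnack's inequality on unit balls far from the source, together with compactness near it, give $|\partial^\alpha c|\leq C_\alpha c$. Thus each derivative of $\log c$ of order at least one is bounded, and $-\log c\leq C(1+|\bp|)$.
\end{rem}

The first lemma is a quantitative form of Rantzer's argument \cite{rantzer2001}. With Section~\ref{sec:body} in mind, we state it for any smooth complete time varying system on $\XX$ or on $\XX\times\text{SO}(3)$, where $\text{SO}(3)$ carries its Haar probability measure. Let $J_t$ be the Jacobian determinant of the flow from time $0$ to time $t$.

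\begin{lem}\label{lem:count}
Let $\rho>0$ be smooth on $\XX\times\RR$, with $N=\sup_t\int\rho\,d\bp<\infty$, and put $Z_t=J_t\,\rho(\bp(t),t)/\rho(\bp(0),0)$. Suppose that $\sigma,M>0$ and $a\geq0$ are such that, along all trajectories,
\begin{align}\label{eq:Z}
\log Z_t\geq\sigma t-M\Theta_t-a,\qquad\forall t\geq0.
\end{align}
Then, integrating over initial conditions,
\begin{align}\label{eq:tail}
\int_{\{T\geq t\}}\rho(\cdot,0)\leq Ne^{a-\sigma t}.
\end{align}
Moreover, $\liminf_{t\to\infty}\Theta_t/t\geq\sigma/M$ almost everywhere.
\end{lem}
\begin{proof}
A change of variables gives $\int\rho(\cdot,0)Z_t\leq N$. Since $\Theta_t=0$ on $\{T\geq t\}$, this proves (\ref{eq:tail}). It also shows that $\sum_{j\geq1}Z_j/j^2$ is finite almost everywhere. At such a point $Z_j\leq j^2$ for all large integers $j$, so $M\Theta_j\geq\sigma j-a-2\log j$. The last claim follows because $\Theta_t$ is nondecreasing.
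\end{proof}

For the system (\ref{eq:avg}), Liouville's formula shows that the time derivative of $\log Z_t$ is:
\begin{align}\label{eq:Ddef}
D=\partial_t\log\rho+\bff\cdot\nabla\log\rho+\nabla\cdot\bff.
\end{align}
We call $\rho$ a \textit{density with rate} $\sigma>0$ if $N<\infty$, $D$ is bounded below, and $D\geq\sigma$ wherever $S=0$. In that case (\ref{eq:Z}) holds with $a=0$. Hence the seeker succeeds, and almost every trajectory spends a positive fraction of its time in the source.

Now, let $\rho$ be a function of $c$, and write $b=\rho'/\rho$. By A2, $\nabla\cdot\bff=\varphi'|\nabla c|^2+\varphi\Delta c$. Eliminating $\Delta c$ by means of (\ref{eq:pde}), we obtain:
\begin{equation}\label{eq:key}
\begin{aligned}
D={}&\Big(b+\frac{\varphi}{\kappa}\Big)(\partial_tc+\bW\cdot\nabla c)\\
&+(b\varphi+\varphi')|\nabla c|^2+\frac{\varphi}{\kappa}(\lambda c-S).
\end{aligned}
\end{equation}
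Neither the derivatives of $\bW$ nor the second derivatives of $c$ appear in this identity. It leads to the following theorem:

\begin{thm}\label{thm:log}
Let $\XX=\RR^3$, $K=\infty$, $U>0$ and $\varphi(c)=\chi/c$ with $\chi>0$, and define $\gamma$ by (\ref{eq:gamma}). The seeker (\ref{eq:avg}) succeeds in every steady plume with $|\bW|\leq U$ if and only if $\chi\gamma>U$, that is, if and only if (\ref{eq:threshold}) holds. In that case put:
\begin{align*}
\nu&=\gamma(\chi\gamma-U), & \beta&=\frac{\chi(2\gamma+U/\kappa)}{2\chi\gamma-U}.
\end{align*}
Then, in every such plume, $c^\beta$ is a density with rate $\beta\nu$, and for all $\eta\in(0,1)$ and $s\in\RR$:
\begin{align}\label{eq:time}
\vol\Big\{\bp~\Big|~T>\frac{s-\log c(\bp)}{\eta\nu}\Big\}\leq\frac{e^{-\beta s}}{1-\eta}\int c^\beta d\bp.
\end{align}
The constant $\nu$ is optimal: if $\bW=U\be_1$ and $\eta>1$, the set in (\ref{eq:time}) has infinite volume for every $s$.
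\end{thm}

By Remark~\ref{rem:elliptic}, (\ref{eq:time}) makes the arrival time at most linear in the initial distance, outside a subset of $\RR^3$ of arbitrarily small total volume. For the necessity statements we need to know that every local signal is part of a plume.

\begin{lem}\label{lem:extend}
Let $\bW$ be a steady current as in A1 and A2. Let $c^\flat$ be a smooth solution of $\mathcal{L}c^\flat=0$ near the origin with $0<c^\flat(0)<K$. Then there is a steady plume $(\bW,S,c)$ such that $S=0$ and $c=c^\flat$ near the origin.
\end{lem}
\begin{proof}
Choose a small closed ball $\mathcal{B}$ about the origin on which $0<c^\flat<K$. Let $G$ be the Green's function of $\mathcal{L}$ with pole at the origin. It is positive, tends to infinity at the pole, and is bounded away from the pole. Multiply it by a small constant so that $G<\frac12\min_{\mathcal{B}}c^\flat$ outside the interior of $\mathcal{B}$. Mollifying $\min(r,1)$ gives a smooth concave function $\psi(r)\leq\min(r,1)$ that equals $r$ for $r\leq\frac12$ and $1$ for $r\geq2$. Define $r=c^\flat/G$ and $c=G\psi(r)$ in $\mathcal{B}\setminus\{0\}$, and $c=G$ outside $\mathcal{B}$. Then $c=c^\flat$ near the origin and $c=G$ near $\partial\mathcal{B}$, so $c$ extends smoothly to $\XX$, with $c>0$ and $\sup c<K$. Since $\mathcal{L}G=\mathcal{L}(Gr)=0$, the chain rule gives:
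\begin{align*}
S:=\mathcal{L}c=-\kappa\,G\,\psi''(r)|\nabla r|^2\geq0\quad\text{in }\mathcal{B}\setminus\{0\}.
\end{align*}
This function vanishes near the origin and outside $\mathcal{B}$. It is not identically zero, because the only bounded solution of $\mathcal{L}c=0$ on $\XX$ is zero. The derivative bounds in A1 follow from interior estimates.
\end{proof}

\begin{proof}[Theorem~\ref{thm:log}]
Suppose first that $\chi\gamma>U$. Then $\beta>1$, and the definition of $\beta$ is equivalent to:
\begin{align}\label{eq:beta}
(\beta+\chi/\kappa)U=2\chi(\beta-1)\gamma.
\end{align}
Let $\rho=c^\beta$, which is integrable by Remark~\ref{rem:elliptic}, and let $\bg=\nabla\log c$. From (\ref{eq:key}) and $\bW\cdot\bg\geq-U|\bg|$ we get $D\geq q(|\bg|)-\chi S/(\kappa c)$, where:
\begin{align*}
q(x)=\chi(\beta-1)x^2-(\beta+\chi/\kappa)Ux+\chi\lambda/\kappa.
\end{align*}
By (\ref{eq:beta}), $q$ attains its minimum at $x=\gamma$, and by (\ref{eq:gamma}):
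\begin{align*}
q(\gamma)=\beta\gamma(\chi\gamma-U)+\frac{\chi}{\kappa}(\lambda-\kappa\gamma^2-U\gamma)=\beta\nu.
\end{align*}
Since $S/c$ is bounded, $\rho$ is a density with rate $\beta\nu$. Integrating the tail bound (\ref{eq:tail}) yields:
\begin{align*}
\int c^\beta e^{\eta\beta\nu T}d\bp&\leq N+N\eta\beta\nu\int_0^\infty e^{-(1-\eta)\beta\nu t}dt\\
&=N/(1-\eta).
\end{align*}
The integrand on the left exceeds $e^{\beta s}$ on the set in (\ref{eq:time}), which proves that estimate.

Next, let $\bW=U\be_1$, and let $S$ be any source supported in a ball $\{|\bp|\leq r_0\}$. Then $c=G*S$ with:
\begin{align*}
G(\bp)&=\frac{e^{Up_1/(2\kappa)-k|\bp|}}{4\pi\kappa|\bp|}, & k&=\frac{U}{2\kappa}+\gamma.
\end{align*}
Since $\partial_1G\geq-(\gamma+1/|\bp|)G$, for every $\ell>0$ we have:
\begin{align}\label{eq:sweep}
\bff\cdot\be_1\geq U-\chi\gamma-\chi/\ell\qquad\text{if }p_1\geq r_0+\ell.
\end{align}
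If $\chi\gamma<U$, the right side is positive for large $\ell$, so no trajectory from this half space reaches the source. If $\chi\gamma>U$, then (\ref{eq:sweep}) gives:
\begin{align*}
T\geq\frac{p_1-r_0-\ell}{\chi\gamma-U+\chi/\ell}.
\end{align*}
In the tube $p_2^2+p_3^2\leq1$ we have $-\log c=\gamma p_1+O(\log p_1)$ as $p_1\to\infty$. Given $\eta>1$, choose $\ell$ with $\chi\gamma-U+\chi/\ell<\eta(\chi\gamma-U)$. The set in (\ref{eq:time}) then contains all points of the tube with $p_1$ large, so its volume is infinite.

Finally, if $\chi\gamma=U$, apply Lemma~\ref{lem:extend} with $\bW=U\be_1$ and $c^\flat=e^{-\gamma p_1}$. In the resulting plume, $\bff$ and $S$ both vanish on a ball, and the seeker does not succeed.
\end{proof}

The identity (\ref{eq:key}) applies equally to other gains. For $U>0$, define:
\begin{align}\label{eq:Psi}
\Psi(c)=\lambda c\,\varphi(c)^3-U^2\big(\varphi(c)^2-\kappa\varphi'(c)\big).
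\end{align}
By a \textit{trap} we mean an exponentially stable equilibrium outside the support of $S$. A trap prevents success.

\begin{thm}\label{thm:general}
Let $\XX=\TT^3$ and $U>0$, and let $\varphi$ be any gain.
\begin{itemize}
\item[(i)] If a steady plume has $|\bW|\leq U$, and $\Psi>0$ on the range of $c$, then some smooth function of $c$ is a density. In particular, the seeker (\ref{eq:avg}) succeeds.
\item[(ii)] If $\Psi(c_0)<0$ for some $c_0\in(0,K)$, then (\ref{eq:avg}) has a trap in some steady plume with $|\bW|\leq U$.
\item[(iii)] If $\bA$ is a symmetric matrix that is not a multiple of $\bI$, then $\dot{\bp}=\bW+\varphi(c)\bA\nabla c$ has a trap in some steady plume with $|\bW|\leq U$, and the current can be taken irrotational near the trap.
\end{itemize}
\end{thm}
\begin{proof}
Write $d=\varphi^2/\kappa-\varphi'$. In case (i) the range of $c$ is compact. Hence, for some $\delta\in(0,1)$, the positive function $\tilde d=(1-\delta)\lambda c\varphi^3/(\kappa U^2)$ satisfies $\tilde d\geq d$ on this range. Define $\rho$ by $b=2\tilde d/\varphi-\varphi/\kappa$. Then $b\varphi+\varphi'=2\tilde d-d\geq\tilde d$, and where $S=0$ the identity (\ref{eq:key}) gives:
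\begin{align*}
D&\geq\tilde d\,\Big|\nabla c+\frac{\bW}{\varphi}\Big|^2-\frac{\tilde d\,|\bW|^2}{\varphi^2}+\frac{\lambda c\varphi}{\kappa}\geq\frac{\delta\lambda c\varphi}{\kappa}.
\end{align*}
Compactness completes the proof of (i).

For the other parts, take $c_0\in(0,K)$, vectors $\bW_0,\bg_0$ with $|\bW_0|<U$, a traceless matrix $\bE$, and a symmetric matrix $\bM$ with:
\begin{align}\label{eq:trace}
\kappa\tr\bM=\bW_0\cdot\bg_0+\lambda c_0.
\end{align}
We claim that there is a steady plume with $|\bW|\leq U$ in which $S=0$ and $\bW=\bW_0+\bE\bp$ near the origin, and $c$ has the second order Taylor polynomial $c_0+\bg_0\cdot\bp+\frac12\bp^\intercal\bM\bp$. Indeed, let $\xi$ be a smooth cutoff equal to one near the origin, and set:
\begin{align*}
\bW=\bW_0-\tfrac13\nabla\times\big(\xi(\bp/r_0)\,\bp\times\bE\bp\big).
\end{align*}
This field is divergence free and differs from $\bW_0$ by $O(r_0)$, so $|\bW|\leq U$ for small $r_0$. It has the required form near the origin because $\nabla\times(\bp\times\bE\bp)=-3\bE\bp$. The Cauchy--Kovalevskaya theorem gives a local solution of $\mathcal{L}c^\flat=0$ whose Cauchy data on $\{p_1=0\}$ are those of the above polynomial. By (\ref{eq:trace}), $\partial_1^2c^\flat(0)=M_{11}$ as well. Lemma~\ref{lem:extend} now proves the claim.

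In case (ii), with $\varphi,\varphi',d$ evaluated at $c_0$, choose $u\in(0,U)$ such that $u^2d/\varphi^2>\lambda c_0\varphi/\kappa$. Take $\bW_0=u\be_1$, $\bg_0=-\bW_0/\varphi$, and any $\bM$ satisfying (\ref{eq:trace}). The Jacobian matrix of the drift at the origin is $\bB=\varphi\bM+\varphi'\bg_0\bg_0^\intercal$, and:
\begin{align*}
\tr\bB=\lambda c_0\varphi/\kappa-u^2d/\varphi^2<0.
\end{align*}
In case (iii), take any $c_0$, $\bW_0=\bg_0=0$, and:
\begin{align*}
\bM=\frac{\lambda c_0}{3\kappa}\bI-s\Big(\bA-\frac{\tr\bA}{3}\bI\Big).
\end{align*}
The Jacobian matrix of the drift is now $\bB=\varphi\bA\bM$. It is symmetric, and its trace is negative for large $s$. In both cases, choose the symmetric traceless matrix $\bE=\frac13(\tr\bB)\bI-\bB$. The origin is then an equilibrium with linearization $\frac13(\tr\bB)\bI$, so it is a trap.
\end{proof}

\begin{rem}
The sources produced by Lemma~\ref{lem:extend} surround the trap, but this is not essential in Theorem~\ref{thm:general}. One can approximate $S$ from below in $L^2$ by smooth functions supported on finitely many disjoint closed balls. The corresponding signals converge in $C^2$ near the origin, so the trap persists. For general gains, we do not decide the borderline case in which $\Psi$ is nonnegative and has zeros.
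\end{rem}

\section{Gradient Climbing in Time Varying Currents}\label{sec:unsteady}
We now drop both steadiness and the speed bound. The source may move, and the signal may contain detached patches with local maxima far from the source. On the torus the signal nevertheless has a lower bound that no current can destroy. The proof is Nash's method \cite{nash1958}, whose independence of an incompressible drift is well known; see, e.g., \cite{constantin2008}.

\begin{lem}\label{lem:nash}
There is an absolute constant $C_0$ such that every plume on $\TT^3$ satisfies:
\begin{align*}
c\geq c_*:=\frac{m}{2\lambda}e^{-C_0\lambda/\kappa}.
\end{align*}
\end{lem}
\begin{proof}
Let $\mathcal{P}_{s,t}$ be the solution operator of $\partial_tw+\bW\cdot\nabla w=\kappa\Delta w$. It preserves positivity, constants and means, and it contracts $L^1$ and $L^\infty$. A solution with zero mean satisfies $\frac{d}{dt}\|w\|_2^2=-2\kappa\|\nabla w\|_2^2$ and Nash's inequality $\|w\|_2^{10/3}\leq C\|\nabla w\|_2^2\|w\|_1^{4/3}$. Integration gives:
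\begin{align*}
\|\mathcal{P}_{s,t}w\|_2\leq C(\kappa(t-s))^{-3/4}\|w\|_1,
\end{align*}
where $C$ denotes absolute constants. By A2, the adjoint solves an equation of the same type and obeys the same bound. Splitting $[s,t]$ in half and using duality, we find $\|\mathcal{P}_{s,t}w\|_\infty\leq C(\kappa(t-s))^{-3/2}\|w\|_1$ for $w$ of zero mean. Apply this to $S(\cdot,s)$ minus its mean. For a suitable $C_0$, we get $\mathcal{P}_{s,t}S(\cdot,s)\geq m/2$ whenever $t-s\geq C_0/\kappa$. Since $c$ is bounded, Duhamel's formula reads:
\begin{align*}
c(\cdot,t)=\int_{-\infty}^te^{-\lambda(t-s)}\mathcal{P}_{s,t}S(\cdot,s)\,ds,
\end{align*}
and the lemma follows.
\end{proof}

Then, we have the following characterization:

\begin{thm}\label{thm:unsteady}
The seeker (\ref{eq:avg}) succeeds in every plume on $\TT^3$, steady or not and of any speed, if and only if:
\begin{align}\label{eq:universal}
\kappa\varphi'(c)\geq\varphi(c)^2,\qquad\forall c\in(0,K).
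\end{align}
In that case a smooth function of $c$ is a density with the rate $\sigma=\lambda c_*\varphi(c_*)/\kappa$, which does not depend on $\bW$. For the gain $\varphi(c)=\kappa/(K-c)$ with $K<\infty$, and any plume with $c\leq K/2$, we have in addition:
\begin{gather}
\vol\{T\geq t\}\leq2e^{-\sigma t},\label{eq:tail2}\\
\int_{\TT^3}\int_0^{T}|\dot{\bp}-\bW|^2\,dt\,d\bp(0)\leq\kappa\Big(\frac12+\frac{\lambda}{4\sigma}\Big).\label{eq:effort}
\end{gather}
\end{thm}
\begin{proof}
If (\ref{eq:universal}) fails at $c_0$, then $\Psi(c_0)<0$ for large $U$, and Theorem~\ref{thm:general}(ii) provides a trap. If (\ref{eq:universal}) holds, define $\rho$ by $b=-\varphi/\kappa$. The current drops out of (\ref{eq:key}), leaving:
\begin{align*}
D=\Big(\varphi'-\frac{\varphi^2}{\kappa}\Big)|\nabla c|^2+\frac{\varphi}{\kappa}(\lambda c-S).
\end{align*}
By Lemma~\ref{lem:nash} and A1, $c$ takes values in a compact subset of $[c_*,K)$. Since $\varphi$ is increasing, $\rho$ is a density with rate $\sigma$.

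For $\varphi=\kappa/(K-c)$ we may take $\rho=K-c\in[K/2,K]$, and (\ref{eq:tail2}) follows from (\ref{eq:tail}). On $\{T\geq t\}$ we have $Z_t\geq e^{\sigma t}$, hence $1\leq(2/K)e^{-\sigma t}\rho(\bp(t),t)J_t$. A change of variables gives:
\begin{align}\label{eq:effort1}
\int_{\{T\geq t\}}|\dot{\bp}-\bW|^2d\bp(0)\leq\frac{4\kappa^2}{K^2}e^{-\sigma t}\|\nabla c(\cdot,t)\|_2^2.
\end{align}
The quantity $V(t)=\frac12\int(Kc-c^2)\,d\bp$ lies in $[0,K^2/8]$, and by (\ref{eq:pde}):
\begin{align*}
\dot V&=\kappa\|\nabla c\|_2^2+\int\Big(\frac K2-c\Big)(S-\lambda c)\,d\bp\\
&\geq\kappa\|\nabla c\|_2^2-\lambda K^2/16.
\end{align*}
Integration by parts shows that $\int_0^\infty e^{-\sigma t}\dot V\,dt\leq K^2/8$. Therefore:
\begin{align*}
\kappa\int_0^\infty e^{-\sigma t}\|\nabla c\|_2^2\,dt\leq\frac{K^2}{8}+\frac{\lambda K^2}{16\sigma}.
\end{align*}
Integrating (\ref{eq:effort1}) in time now gives (\ref{eq:effort}).
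\end{proof}

\begin{rem}
By (\ref{eq:effort}), the seeker does not succeed by overpowering the current: its mean effort stays bounded as the current grows without limit. For the gain $\kappa/(K-c)$, the velocity $\bff$ is the advective and diffusive flux of the deficit $K-c$, divided by that deficit. The seekers therefore move as the deficit does, and the guaranteed rate is only a diffusive one. Representing diffusion by such a velocity is a classical device \cite{degond1990}.
\end{rem}

\section{3D Source Seeking for Rigid Bodies in a Current}\label{sec:body}
A vehicle with one collocated sensor cannot measure $\nabla c$, and must produce the drift in (\ref{eq:avg}) by oscillating. Two obstacles arise. First, the averaged gain matrix in \cite{abdelgalil2022} has eigenvalues $1,\frac12,\frac12$, so it falls under Theorem~\ref{thm:general}(iii). Second, closeness of trajectories on bounded time intervals only makes the set of failures small, and does not make it null. We remove the first obstacle by a change in the yaw law, and the second by averaging the Jacobian along with the trajectory.

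The kinematics of a rigid body carried by the current are:
\begin{align}
\dot{\bp}&=\bW(\bp,t)+\sqrt{3\omega}\,\bR\be_1,\label{eq:body1}\\
\dot{\bR}&=\widehat{\bm{\zeta}}(\bp,t)\bR+\bR\big(\Omega_\parallel\widehat{\be}_1+\Omega_\perp\widehat{\be}_3\big),\label{eq:body2}
\end{align}
where $\bR\in\text{SO}(3)$ is the attitude, $\widehat{\mathbf{x}}\mathbf{y}=\mathbf{x}\times\mathbf{y}$, and $\omega\geq1$. The smooth bounded field $\bm{\zeta}$ is the unknown rotation imposed by the fluid, e.g. $\frac12\nabla\times\bW$ for a small sphere. Let $h$ be a primitive of $\varphi$, and define the roll and yaw inputs by:
\begin{align}
z&=h\big(c(\bp(t),t)\big),\label{eq:law1}\\
\Omega_\parallel&=2\sqrt{2\omega}\,\cos(\omega t-z),\label{eq:law2}\\
\Omega_\perp&=\omega+\sqrt{\omega}-\dot z.\label{eq:law3}
\end{align}

\begin{rem}
The law uses no information about the position, the attitude or the current. It is the law of \cite{abdelgalil2022} with the signal passed through $h$, the filter replaced by exact differentiation, a particular choice of constants, and the new term $\sqrt{\omega}$ in the yaw rate. This term makes the yaw axis precess on a cone of half angle $\arccos(1/\sqrt3)$. The same detuning is used to remove anisotropy in the magic angle method of Lee and Goldburg in magnetic resonance \cite{lee1965}.
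\end{rem}

Call a smooth function on $\XX\times\RR$ \textit{regular} if each of its derivatives of order at least one is bounded. Put $H=h(c)$, so that $\bff=\bW+\nabla H$, and put $\varepsilon=1/\sqrt{\omega}$. For quantities evaluated along the closed loop trajectories, we write $u\approx v$ if:
\begin{align*}
\Big|\int_0^t(u-v)\,ds\Big|\leq C\varepsilon(1+t),\qquad\forall t\geq0,
\end{align*}
with $C$ independent of $\omega$ and of the initial pose.

\begin{lem}\label{lem:avg}
If $H$ and $F$ are regular, then along the solutions of (\ref{eq:body1})--(\ref{eq:law3}):
\begin{align}\label{eq:avglem}
\frac{dF}{dt}&\approx\partial_tF+\bff\cdot\nabla F, & \frac{d}{dt}\log J_t&\approx\nabla\cdot\bff.
\end{align}
\end{lem}
\begin{proof}
Define $\br_i=\bR\be_i$, $\theta=\omega t-H(\bp,t)$, and the intermediate rotation $\bP=\bR\exp(-\theta\widehat{\be}_3)$. Then $\br_3=\bP\be_3$ and:
\begin{align*}
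\br_1&=\bP(\cos\theta\,\be_1+\sin\theta\,\be_2),\\
\br_2&=\bP(-\sin\theta\,\be_1+\cos\theta\,\be_2).
\end{align*}
All $O(\cdot)$ terms below are uniform in the state, in time and in $\omega$. We have $\dot z=\sqrt3\,\varepsilon^{-1}\br_1\cdot\nabla H+O(1)$, and hence:
\begin{equation}\label{eq:frame}
\begin{aligned}
\dot{\br}_1&=\Omega_\perp\br_2+O(1),\\
\dot{\br}_2&=-\Omega_\perp\br_1+2\sqrt2\,\varepsilon^{-1}\cos\theta\,\br_3+O(1),\\
\varepsilon\Omega_\perp&=\varepsilon^{-1}+1-\sqrt3\,\br_1\cdot\nabla H+O(\varepsilon).
\end{aligned}
\end{equation}
Since $\Omega_\perp-\dot\theta=\varepsilon^{-1}$, the double angle formulas give:
\begin{align}\label{eq:P}
\dot{\bP}=\widehat{\bm{\zeta}}\bP+\frac{1}{\varepsilon}\bP\big(\widehat{\bn}+\sqrt2\cos2\theta\,\widehat{\be}_1+\sqrt2\sin2\theta\,\widehat{\be}_2\big),
\end{align}
where $\bn=\sqrt2\,\be_1+\be_3$. Following the recursive scheme of \cite{abdelgalil2022}, we remove the two fast time scales in turn.

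\subsubsection*{Step I} We begin with the time scale $\omega t$. Let $w(\bp,\bP,t)$ be independent of $\omega$ and bounded together with its first derivatives, and let $j$ be a nonzero integer. Because $\varepsilon^2\dot\theta=1+O(\varepsilon)$ and $\dot{\bp},\dot{\bP}=O(\varepsilon^{-1})$, we have:
\begin{align*}
\frac{d}{dt}\Big(\frac{\varepsilon^2}{ij}\,w\,e^{ij\theta}\Big)=w\,e^{ij\theta}+O(\varepsilon).
\end{align*}
Thus $w\cos j\theta\approx0$ and $w\sin j\theta\approx0$. In particular, let $\bM(\bp,t)$ be a symmetric matrix that is bounded together with its first two derivatives. Expanding $\br_1$ and $\br_2$ in $\theta$ gives:
\begin{align}\label{eq:step1}
\br_1^\intercal\bM\br_2&\approx0, & \br_1^\intercal\bM\br_1&\approx\tfrac12\big(\tr\bM-\br_3^\intercal\bM\br_3\big).
\end{align}

\subsubsection*{Step II} We turn to the time scale $\sqrt{\omega}\,t$. Let $\bN=\be_3\be_3^\intercal-\frac13\bI$ and $\bN(s)=e^{s\widehat{\bn}}\bN e^{-s\widehat{\bn}}$, which has period $s_0=2\pi/\sqrt3$. The mean of $\bN(s)$ is symmetric, traceless and invariant under rotations about $\bn$, so it is a multiple of $\bn\bn^\intercal-\bI$. This multiple is zero, because:
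\begin{align*}
\bn^\intercal\bN(s)\bn=(\bn\cdot\be_3)^2-\tfrac13|\bn|^2=0.
\end{align*}
Consequently, by integration by parts, $\bB=s_0^{-1}\int_0^{s_0}s\,\bN(s)\,ds$ satisfies $[\widehat{\bn},\bB]=\bN$. From (\ref{eq:body1}) and (\ref{eq:P}):
\begin{align*}
\frac{d}{dt}\,\varepsilon\tr(&\bM\bP\bB\bP^\intercal)=\tr(\bM\bP\bN\bP^\intercal)\\
&+\sqrt2\cos2\theta\,\tr\big(\bM\bP[\widehat{\be}_1,\bB]\bP^\intercal\big)\\
&+\sqrt2\sin2\theta\,\tr\big(\bM\bP[\widehat{\be}_2,\bB]\bP^\intercal\big)\\
&+\sqrt3\,\tr\big(((\br_1\cdot\nabla)\bM)\bP\bB\bP^\intercal\big)+O(\varepsilon).
\end{align*}
The left side is $\approx0$, and so are the last three traces with their prefactors, by Step I. Hence $\br_3^\intercal\bM\br_3\approx\frac13\tr\bM$, and (\ref{eq:step1}) becomes:
\begin{align}\label{eq:step2}
\br_1^\intercal\bM\br_2&\approx0, & 3\,\br_1^\intercal\bM\br_1&\approx\tr\bM.
\end{align}

\subsubsection*{Step III} It remains to apply these relations. Using (\ref{eq:frame}), we find that the terms of order $\varepsilon^{-1}$ cancel in:
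\begin{align*}
\frac{d}{dt}\big(F&+\sqrt3\,\varepsilon\,\br_2\cdot\nabla F\big)=\partial_tF+\bW\cdot\nabla F\\
&+3(\br_1\cdot\nabla H)(\br_1\cdot\nabla F)+3\,\br_2^\intercal\nabla^2F\,\br_1\\
&-\sqrt3\,\br_1\cdot\nabla F+2\sqrt6\cos\theta\,\br_3\cdot\nabla F+O(\varepsilon).
\end{align*}
The last line is $\approx0$ by Step I. The middle line is $\approx\nabla H\cdot\nabla F$, by (\ref{eq:step2}) applied to $\nabla^2F$ and to the symmetric part of $\nabla H\nabla F^\intercal$. This proves the first relation in (\ref{eq:avglem}).

For the second, we compute the divergence of the closed loop on $\XX\times\text{SO}(3)$. The position equation contributes nothing, by A2. Left and right invariant vector fields preserve the Haar measure, and the only coefficient in (\ref{eq:body2}) that depends on $\bR$ is $\Omega_\perp$, through the term $-\sqrt3\,\varepsilon^{-1}\br_1\cdot\nabla H$. The derivative of $\br_1$ along $\bR\widehat{\be}_3$ is $\br_2$. Therefore:
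\begin{align*}
\frac{d}{dt}\log J_t=-\sqrt3\,\varepsilon^{-1}\br_2\cdot\nabla H.
\end{align*}
Using (\ref{eq:frame}) once more, we obtain:
\begin{align*}
\frac{d}{dt}\big(&\log J_t+\sqrt3\,\varepsilon\,\br_1\cdot\nabla H\big)=3\,\br_1^\intercal\nabla^2H\,\br_1\\
&+\sqrt3\,\br_2\cdot\nabla H-3(\br_1\cdot\nabla H)(\br_2\cdot\nabla H)+O(\varepsilon).
\end{align*}
By Step I and (\ref{eq:step2}), the right side is $\approx\Delta H=\nabla\cdot\bff$.
\end{proof}

\begin{asmp}\label{asmp:cases}
The plume and the gain satisfy one of the following:
\begin{itemize}
\item[B1] $\XX=\RR^3$, the plume is steady with $|\bW|\leq U$, and $\varphi=\chi/c$ with $\chi\gamma>U$;
\item[B2] $\XX=\TT^3$, the plume is steady with $|\bW|\leq U$, and $\Psi>0$ on the range of $c$;
\item[B3] $\XX=\TT^3$ and (\ref{eq:universal}) holds.
\end{itemize}
\end{asmp}

Let $\rho$ and $\sigma$ be the density and the rate supplied by Theorem~\ref{thm:log}, \ref{thm:general} or \ref{thm:unsteady}, respectively. Then, we have the following theorem:

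\begin{thm}\label{thm:body}
Let Assumption~\ref{asmp:cases} hold. There are constants $C$ and $\omega_0$, depending on the plume, the gain and $\bm{\zeta}$, such that for every fixed $\omega>\omega_0$ the rigid body (\ref{eq:body1})--(\ref{eq:law3}) reaches the source from almost every initial pose in $\XX\times\text{SO}(3)$, with $\liminf_{t\to\infty}\Theta_t/t>0$. Moreover:
\begin{align}\label{eq:bodytail}
\int_{\{T\geq t\}}\rho(\bp,0)\,d\bp\,d\bR\leq Ne^{-\sigma t+C(1+t)/\sqrt{\omega}}.
\end{align}
Conversely, let $\XX=\RR^3$, $\bW=U\be_1$, and $\varphi=\chi/c$ with $\chi\gamma<U$. Then there is a half space from which, for all large $\omega$ and all initial attitudes, the body never reaches the source.
\end{thm}
\begin{proof}
The functions $H$ and $F=\log\rho$ are regular. Under B1 this follows from Remark~\ref{rem:elliptic}. Under B2 and B3 it follows from A1, since $c$ ranges in a compact subset of $(0,K)$. Adding the two relations in (\ref{eq:avglem}) and recalling (\ref{eq:Ddef}), we get $\frac{d}{dt}\log Z_t\approx D$. Hence, for some $M>0$:
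\begin{align*}
\log Z_t\geq(\sigma-C\varepsilon)t-M\Theta_t-C\varepsilon.
\end{align*}
When $C\varepsilon<\sigma$, Lemma~\ref{lem:count} applies on $\XX\times\text{SO}(3)$ and proves the first part.

For the converse, choose $\ell$ so that the right side of (\ref{eq:sweep}) equals some $\delta>0$, and apply Lemma~\ref{lem:avg} with $F=p_1$. As long as $p_1\geq r_0+\ell$, we have:
\begin{align*}
p_1(t)\geq p_1(0)+(\delta-C\varepsilon)t-C\varepsilon.
\end{align*}
If $C\varepsilon<\min(\delta,1)$, a trajectory with $p_1(0)\geq r_0+\ell+1$ therefore never reaches the plane $p_1=r_0+\ell$.
\end{proof}

\section{Examples}
\begin{exmp}\label{exmp:numbers}
Let $\XX=\RR^3$, $\kappa=\lambda=1$ and $U=\frac32$. Then $\gamma=\frac12$, and the threshold (\ref{eq:threshold}) is $\chi>3$. For $\chi=4$ we have $\beta=4$ and $\nu=\frac14$. Outside the source, with $\bg=\nabla\log c$:
\begin{align*}
D=12|\bg|^2+8\,\bW\cdot\bg+4\geq12\big(|\bg|-\tfrac12\big)^2+1.
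\end{align*}
Thus $c^4$ is a density with rate one for every steady current of speed at most $\frac32$. By a change of frame, the same seeker catches a source that has always moved through still water at a constant velocity of magnitude at most $\frac32$.
\end{exmp}

\begin{exmp}
For a constant gain, $\Psi(c)>0$ exactly when $c>U^2/(\lambda\varphi)$. Hence every constant gain can be trapped by an arbitrarily slow steady current if the signal is weak enough. If the emission rate on $\TT^3$ is at least $m$, then Lemma~\ref{lem:nash} and Theorem~\ref{thm:general}(i) show that $\varphi>U^2/(\lambda c_*)$ succeeds in all steady plumes with $|\bW|\leq U$.
\end{exmp}

\begin{exmp}
Sensory adaptation with a sensitivity threshold $c_b$, as in \cite{lange2019}, suggests the gain $\varphi=\chi/(c+c_b)$. Then $\Psi(c)$ has the sign of:
\begin{align*}
\lambda\chi^2\frac{c}{c+c_b}-U^2(\chi+\kappa).
\end{align*}
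For $c_b=0$ its positivity is again (\ref{eq:threshold}). For $c_b>0$ it is negative at low concentrations, where traps can therefore occur.
\end{exmp}

\section{Conclusion}
A diffusing and decaying signal that is carried by the same incompressible current as the seeker provides a density function, even when it provides no Lyapunov function. This yields the exact gain threshold and arrival rate for logarithmic sensing in steady currents of bounded speed in $\RR^3$, and the exact class of concentration dependent gains that succeed in all currents on the torus. Recursive averaging of the phase volume carries almost global arrival over to a rigid body with roll and yaw inputs at a finite frequency. The body is assumed to differentiate a noise free measurement exactly, and its forward speed grows like $\sqrt{\omega}$ as in \cite{abdelgalil2022}. We have not treated sensor noise, a filter with a finite time constant, or a prescribed bound on the forward speed.

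\end{document}
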